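# Matching the best feature subset in polynomial time: calibration of mixtures of arbitrarily many components with a bounded number of lines each

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection lowers the prediction error of multivariate calibration. However, finding the best subset of features is NP-hard, and the usual guarantees for its efficient substitutes deteriorate with collinearity. This paper considers linear mixtures in which each pure spectrum has at most $b$ lines. The number of components and the positions, heights and overlap of their lines are unknown and unrestricted. The data are assumed sub-Gaussian, and the correlation matrix of the concentrations is assumed to have a bounded condition number. For fixed $b$ we give a polynomial-time algorithm whose mean squared error of prediction is, up to a numerical tolerance, within a factor $1+O(s^b\log p/n)$ of that of the best $s$ out of $p$ wavelengths. It requires $n\gtrsim s^b\log p$ reference samples and of order $s^{2b}\log p$ spectra without reference values. No condition on the collinearity of the spectra is needed, and the output is a regression vector that need not be sparse. When the overlap is bounded, the same algorithm attains the factor $1+O(s\log p/n)$. With additional logarithmic factors, the result for unrestricted overlap extends to Gaussian and Lorentzian lines of arbitrary widths and to wavelet features.

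**KEYWORDS:** linear mixture model; feature selection; prediction error; factor width; semidefinite programming

## 1. INTRODUCTION

In spectroscopic calibration the number of wavelengths, $p$, usually far exceeds the number of reference samples, $n$. Nadler and Coifman [1] showed that the errors of classical and partial least squares then contain terms of order $p^2/n^2$, which can be greatly reduced by first passing to a few features. Related arguments for wavelength selection appear in References [2,3].

Their analysis leaves open how the features should be found in a complex system. As they observed, ranking wavelengths one at a time fails, since a wavelength uncorrelated with the analyte may be needed to cancel an interferent. They proposed instead to compress all the spectra jointly with wavelets. This requires a few features that describe every component at once. In a mixture of thousands of compounds each pure spectrum may be simple while no such joint description exists. A few features may still suffice to predict one analyte, and the question is whether their prediction error can be reached without searching through all subsets.

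In statistics this is the problem of sparse regression with an ill-conditioned design. Exhaustive search needs only about $s\log p$ samples to compete with the best $s$ variables, but the underlying optimization is NP-hard [4]. The standard guarantees for the lasso require a restricted eigenvalue condition [5]. For algorithms with sparse output, some dependence on conditioning is unavoidable under complexity assumptions [6,7].

The closest earlier results are those of Kelner, Koehler, Meka and Rohatgi, who found several ill-conditioned Gaussian designs that can be handled in polynomial time. These are Markov fields on a known graph of small treewidth [8], covariance matrices with few outlying eigenvalues [9,10], and matrices that can be repaired by rescaling the variables, such as a diagonal matrix plus one of low rank [10]. For sparse covariance matrices they gave an algorithm whose running time is exponential in $s$ [8]. Mixtures with many components need not belong to any of these classes.

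In this paper we show that it suffices for each pure spectrum *separately* to be simple. Suppose that every component has at most $b$ lines, and that the concentrations are sub-Gaussian and not too strongly correlated. Then for fixed $b$ the error of the best $s$ features can be matched in polynomial time, with a number of samples polynomial in $s$ and $\log p$. In matrix terms, the result covers every covariance matrix of bounded factor width [11], plus a term of low rank. To our knowledge no such guarantee has been published for this class.

The reason is as follows. A set of $s$ wavelengths cuts the spectral axis into $2s+1$ pieces, namely the wavelengths and the gaps between them. Group the components according to the pieces in which their lines fall. There are at most $(2s+1)^b$ groups, however many components there are. Within each group, the responses of the components to the regression vector lie in a fixed space of dimension at most $b$. Neither the components nor the groups are known, but we construct a convex program that benefits from this structure without estimating it.

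Several of our tools are borrowed. The program is a relaxation of the Sherali–Adams type [12] with semidefinite blocks, analyzed through pseudo-expectations [13]. Convex relaxations of best subset selection were studied in References [14,15], the latter of which exploits quadratic terms that involve few variables. Sparsity with respect to overlapping groups appears in Reference [16], and the use of unlabeled samples in the lasso in Reference [17]. Our treatment of smooth lines follows the separation into near and far fields in fast multipole and wavelet algorithms [18,19].

Section 2 defines the model. Section 3 describes the algorithm and its prediction error. Section 4 treats smooth line shapes and wavelet features, and Section 5 is a discussion. All proofs are in the Appendix.

## 2. MULTIVARIATE CALIBRATION OF MIXTURES OF LINE SPECTRA

### 2.1. Notation

Vectors and matrices are in boldface, and $\mathbf e_i$ is the $i$th co-ordinate vector. The Euclidean and operator norms are denoted $\|\cdot\|$, and $\|\mathbf r\|_{\mathbf A}^2=\mathbf r^T\mathbf A\mathbf r$. We write $\mathbf A\preceq\mathbf A'$ if $\mathbf A'-\mathbf A$ is positive semidefinite. A vector is $s$-sparse if it has at most $s$ non-zero entries. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$ [20]. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

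### 2.2. The linear mixture model

By Beer's law the measured spectrum $\mathbf x\in\mathbb R^p$ is

$$\mathbf x=\sum_j u_j\bar{\mathbf v}_j \tag{1}$$

where the $u_j$ are random concentrations and the $\bar{\mathbf v}_j$ are pure spectra. We count the noise at wavelength $i$ as one more component, with spectrum $\sigma_i\mathbf e_i$. The noise levels $\sigma_i\ge0$ are unknown and may differ.

The quantity to be predicted is a scalar $y$, typically $u_1$. We observe $N$ independent spectra, of which $n\le N$ come with a reference value of $y$. The mean squared error of prediction of a regression vector $\mathbf r$ is $R(\mathbf r)=E\{(y-\mathbf r\cdot\mathbf x)^2\}$. Our benchmark is

$$R_s=\min\{R(\mathbf r):\ \mathbf r\text{ is }s\text{-sparse},\ \|\mathbf r\|\le B\} \tag{2}$$

This is the error of the best $s$ wavelengths with an infinite training set. The bound $B$ may be very large, since only its logarithm will matter. We do not assume that the overall best regression vector is sparse.

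We make two assumptions. The first is that, for some $K\ge1$ and all $\mathbf a$ and $a_0$,

$$\|\mathbf a\cdot\mathbf x+a_0y\|_{\psi_2}\le K\,\big(E\{(\mathbf a\cdot\mathbf x+a_0y)^2\}\big)^{1/2} \tag{3}$$

For jointly Gaussian data, or linear functions of independent uniform and Gaussian variables, $K$ is an absolute constant.

The second assumption is that $\boldsymbol\Sigma=E\{\mathbf x\mathbf x^T\}$ satisfies

$$\mathbf V\mathbf V^T\preceq\boldsymbol\Sigma\preceq\kappa\,\mathbf V\mathbf V^T \tag{4}$$

for some $\kappa\ge1$ and an unknown matrix $\mathbf V=(\mathbf v_1,\dots,\mathbf v_M)$. Up to $k$ of its columns are arbitrary, and the others have the simple form specified in each theorem. There is no bound on $M$ in Theorems 1 and 3.

To relate (4) to (1), suppose that $k-1$ components have arbitrary spectra. Regress the remaining concentrations on these $k-1$ concentrations and a constant. The fitted part of $\mathbf x$ contributes a matrix of rank at most $k$ to $\boldsymbol\Sigma$. If the correlation matrix of the residual concentrations has condition number at most $\kappa$, then (4) holds, with the remaining columns of $\mathbf V$ proportional to the pure spectra. Thus $\kappa$ measures the correlation of the concentrations. It places no restriction on the interference of their spectra, and $\boldsymbol\Sigma$ may be singular.

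### 2.3. Line spectra

A *line library* with parameters $(P,d,L)$ is a known sequence of $p\times d$ matrices $\mathbf A_1,\dots,\mathbf A_P$ in which each row changes at most $L$ times as the index runs from $1$ to $P$. A *$b$-line spectrum* is a vector of the form

$$\mathbf v=\sum_{a=1}^b\mathbf A_{t_a}\mathbf f_a \tag{5}$$

with arbitrary positions $t_a\in\{1,\dots,P\}$ and shape vectors $\mathbf f_a\in\mathbb R^d$. The library specifies only the kind of line, and carries no information on which lines are present.

**Example 1**

The *sharp library* has $P=2p+1$ and $d=1$, with $\mathbf A_{2i}=\mathbf e_i$ and $\mathbf A_t=\mathbf 0$ for odd $t$. Here $L=2$, and the $b$-line spectra are exactly the $b$-sparse vectors. A matrix $\mathbf V\mathbf V^T$ with such columns is said to have factor width at most $b$ [11].

**Example 2**

Let $P=p$. Let row $i$ of $\mathbf A_t$ be the co-ordinate vector of $\mathbb R^d$ with index $i \bmod d$ when $t\le i<t+d$, and zero otherwise. Again $L=2$. A line is now a band of arbitrary shape and of width at most $d$.

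## 3. THE PREDICTION ERROR

### 3.1. The algorithm

If $\mathbf r$ is $s$-sparse, the sequence $\mathbf A_t^T\mathbf r$ changes at most $sL$ times. Hence $\{1,\dots,P\}$ splits into at most

$$q=sL+1$$

intervals on which it is constant. We call them the pieces of $\mathbf r$. The algorithm optimizes over a relaxation of the probability distributions on such vectors, which records their first two moments jointly with any $2b$ pieces.

The unknown $Y$ consists of a symmetric matrix $\mathbf Y_{\mathcal I}$ of order $p+1$ for each set $\mathcal I$ of at most $2b$ intervals of $\{1,\dots,P\}$. For a polynomial $f(\boldsymbol\theta)=(1,\boldsymbol\theta)^T\mathbf F(1,\boldsymbol\theta)$ of degree at most two in $\boldsymbol\theta\in\mathbb R^p$, we write

$$\tilde E_{\mathcal I}\{f\}=\operatorname{tr}(\mathbf F\mathbf Y_{\mathcal I}),\qquad \tilde E=\tilde E_{\emptyset}$$

We call $Y$ *feasible* if the following hold.

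- **(C1)** Every $\mathbf Y_{\mathcal I}$ is positive semidefinite, $\tilde E\{1\}=1$ and $\tilde E\{\|\boldsymbol\theta\|^2\}\le B^2$.
- **(C2)** $\sum_{I\ni t}\mathbf Y_{\mathcal I\cup\{I\}}=\mathbf Y_{\mathcal I}$ for every position $t$ and every $\mathcal I$ with $|\mathcal I|<2b$.
- **(C3)** $\sum_I\mathbf Y_{\mathcal I\cup\{I\}}\preceq q\,\mathbf Y_{\mathcal I}$ for $|\mathcal I|<2b$, the sum being over all intervals.
- **(C4)** $\mathbf Y_{\mathcal I}\begin{pmatrix}\mathbf 0\\ \mathbf A_t-\mathbf A_{t'}\end{pmatrix}=\mathbf 0$ whenever $t$ and $t'$ lie in the same interval of $\mathcal I$.

Every $s$-sparse $\mathbf r$ with $\|\mathbf r\|\le B$ gives a feasible point $Y[\mathbf r]$. It has $\mathbf Y_{\mathcal I}=(1,\mathbf r)(1,\mathbf r)^T$ if all members of $\mathcal I$ are pieces of $\mathbf r$, and $\mathbf Y_{\mathcal I}=\mathbf 0$ otherwise.

Let $\hat R(\mathbf r)$ be the mean squared residual over the $n$ reference samples, and let $\mathbf S$ be the average of $\mathbf x\mathbf x^T$ over all $N$ spectra. Starting from $\mathbf r_0=\mathbf 0$, for $h=0,\dots,T-1$ solve

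$$\min_{Y\text{ feasible}}\ \hat R\big(\tilde E\{\boldsymbol\theta\}\big)+\tfrac13\,\tilde E\{\|\boldsymbol\theta-\mathbf r_h\|_{\mathbf S}^2\} \tag{6}$$

and set $\mathbf r_{h+1}=\tilde E\{\boldsymbol\theta\}$ at a minimizer. The output is

$$\hat{\mathbf r}=\frac1{2^T-1}\sum_{h=0}^{T-1}2^h\,\mathbf r_{h+1} \tag{7}$$

The feasible set is compact, and (6) is a semidefinite program of size polynomial in $p$, $d$ and $P^b$. For fixed $b$ the algorithm therefore runs in polynomial time; numerical accuracy is treated in Section A.6. Apart from the data, it uses only the library and the numbers $s$, $b$, $B$ and $T$.

### 3.2. Arbitrary overlap

The following theorem is our main result.

**Theorem 1**

Assume (3) and (4), where all but $k$ columns of $\mathbf V$ are $b$-line spectra from a library with parameters $(P,d,L)$. Let $0<\alpha<1/2$ and put

$$m=k+(sL+1)^b,\qquad \ell=b(d+\log P)+\log\frac{k+2}{\alpha}$$

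If

$$n\ge CK^4\kappa\,m\,\ell,\qquad N\ge CK^4\kappa^2m^2\ell \tag{8}$$

then with probability at least $1-\alpha$

$$R(\hat{\mathbf r})\le\Big(1+\frac{CK^4\kappa\,m\,\ell}{n}\Big)R_s+2^{2-T}E\{y^2\} \tag{9}$$

The number of components, their intensities and the noise levels do not appear in (8) or in the factor in (9). The last term halves with each iteration. The remaining bound is multiplicative, which matters in calibration, where $R_s$ is often many orders of magnitude below $E\{y^2\}$.

Substituting the sharp library gives the following statement.

**Corollary 1**

Fix $b$, $K$, $\kappa$ and $\alpha$, and let $p\ge2$. Assume (3), and let $\boldsymbol\Sigma$ be within a factor $\kappa$, in the sense of (4), of a matrix of factor width at most $b$ plus a positive semidefinite matrix of rank $k$. For $0<\epsilon\le1$, sample sizes

$$n=O\big((k+s^b)\log p/\epsilon\big),\qquad N=n+O\big((k+s^b)^2\log p\big)$$

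suffice to compute, in polynomial time, a vector with $R(\hat{\mathbf r})\le(1+\epsilon)R_s+2^{2-T}E\{y^2\}$ with probability at least $1-\alpha$.

**Example 3**

Let $u_1,\dots,u_s$ be independent standard normal variables, with $s\ge2$, $u_{s+1}=0$ and $y=u_1$. Suppose that $s$ wavelengths at unknown locations read $x_i=au_i+u_{i+1}$, where $0<a<1/2$. The other wavelengths carry any number of further independent Gaussian components with two lines each. Then

$$y=\sum_{i=1}^s(-1)^{i-1}a^{-i}x_i$$

Only $x_1$ is correlated with $y$, its correlation is less than $a$, and $\boldsymbol\Sigma$ has an eigenvalue of at most $a^{2s}$. With $B=2a^{-s}$ we have $R_s=0$. Theorem 1 thus gives an error of at most $2^{2-T}$, with sample sizes that do not depend on $a$.

### 3.3. Bounded overlap

When few components absorb at any one wavelength, the power $s^b$ is replaced by $s$. In this case the lines may even be bands of unlimited width.

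**Theorem 2**

Assume (3) and (4). Suppose that all but $k$ columns of $\mathbf V$ are each supported on at most $b$ intervals of wavelengths, called bands, whose positions, widths and shapes are arbitrary and unknown. Suppose also that no wavelength lies in more than $\Delta\ge1$ bands. Then the algorithm with the sharp library satisfies the conclusion of Theorem 1 with

$$m=k+(3s+1)\Delta,\qquad \ell=\log\frac{k+p\Delta+2}{\alpha}$$

The algorithm is not told $\Delta$. For sparse pure spectra it therefore obeys whichever of the two theorems gives the better bound.

### 3.4. Implications and applications

#### 3.4.1. The three sources of error

Reference [1] traces the prediction error to the length of the net analyte signal, to the correlations and interferences among components, and to the dimension. Consider white noise of level $\sigma$, and let $\mathbf v^\perp$ be the longest net analyte signal of $u_1$ obtainable on any $s$ wavelengths. The regression vector $\mathbf v^\perp/\|\mathbf v^\perp\|^2$ shows that $R_s\le\sigma^2/\|\mathbf v^\perp\|^2$, provided $B\ge1/\|\mathbf v^\perp\|$. The first source of error therefore remains, at its best value. The correlation of the concentrations enters (9) through $\kappa$, and the dimension enters through $\log p$. Spectral interference has no effect on the bound beyond its effect on $R_s$.

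#### 3.4.2. The number of reference samples

Even for $\boldsymbol\Sigma=\mathbf I$ and a sparse linear response, a relative excess error of order $s\log(p/s)/n$ is unavoidable [21]. For bounded $k$, $\Delta$, $K$ and $\kappa$, the rate in Theorem 2 is thus optimal up to the difference between $\log p$ and $\log(p/s)$.

The case $b=\Delta=1$ includes $k$ arbitrary components with unequal noise levels. For Gaussian data and an exactly sparse regression vector, Reference [10] obtains the rate $(k+s^2)\log p/n$ in this model. Theorem 2 gives $(k+s)\log p/n$, at the price of order $(k+s)^2\log p$ spectra, most of which need no reference analysis.

#### 3.4.3. Prediction versus selection

Finding the best subset itself remains NP-hard for $b=\Delta=3$, by the argument of Reference [4]. Take an instance of exact cover by triples in which each of the $M$ elements lies in at most three triples [22]. Let the elements be independent standard normal components, let each triple be a wavelength that measures the sum of its elements, and let $y$ be the sum of all the components. Then $M/3$ wavelengths give zero error if and only if they form an exact cover. Our algorithm avoids this obstacle because $\hat{\mathbf r}$ may use all the wavelengths.

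## 4. SMOOTH LINE SHAPES AND WAVELET FEATURES

Real lines have tails. In the simulations of Reference [1], for instance, each pure spectrum is a sum of two Gaussians. We now consider lines of the form

$$i\mapsto\beta\,\psi\Big(\frac{i-c}{w}\Big),\qquad \psi(z)=e^{-z^2}\ \text{ or }\ \psi(z)=\frac1{1+z^2} \tag{10}$$

with any center $c\in[1,p]$, width $w>0$ and height $\beta$. Every such line contributes at every wavelength.

We also enlarge the set of features. Define the *blocks*

$$Q_{l,a}=\big(a2^l,(a+2)2^l\big],\qquad 0\le l\le l_*=\lceil\log_2p\rceil,\quad 0\le a<p/2^l$$

for integers $l$ and $a$. A dictionary of unit vectors in $\mathbb R^p$ is *$\omega$-local* if each vector can be assigned to a block that contains its support, with at most $\omega$ vectors per block. Any $2^l$ consecutive wavelengths lie in a block of level $l$. Hence the single wavelengths, together with any fixed number of compactly supported wavelet bases on the interval, form a dictionary with $\omega=O(1)$.

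Let $\boldsymbol\Phi$ be the matrix whose rows are the dictionary vectors. Let $R_{s,\boldsymbol\Phi}$ be the minimum of $R(\boldsymbol\Phi^T\boldsymbol\theta)$ over $s$-sparse $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le B$.

**Theorem 3**

Assume (3) and (4). Suppose that all but $k$ columns of $\mathbf V$ are multiples of co-ordinate vectors or sums of at most $b$ lines (10). Suppose that the heights satisfy $\sum_j(\sum_a|\beta_{ja}|)^2\le H^2$ for a known $H$. Let $\boldsymbol\Phi$ be $\omega$-local, let $\gamma>0$ and $0<\alpha<1/2$, and put

$$m=k+(3s\log_24p)^b,\qquad \ell=b\log(4p)\Big[\omega+\log\Big(2+\frac{pHB}{\sqrt\gamma}\Big)\Big]+\log\frac{k+2}\alpha$$

There is an algorithm, polynomial in time for fixed $b$, whose output under (8) satisfies

$$R(\hat{\mathbf r})\le\Big(1+\frac{CK^4\kappa\,m\,\ell}{n}\Big)(R_{s,\boldsymbol\Phi}+\gamma)+2^{2-T}E\{y^2\} \tag{11}$$

with probability at least $1-\alpha$.

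In this model one therefore need not choose between wavelength selection and wavelet compression. The benchmark in (11) is the best combination of features of both kinds.

## 5. SUMMARY AND DISCUSSION

We have shown that the prediction error of the best feature subset can be matched in polynomial time when each pure spectrum has a bounded number of lines, the data are sub-Gaussian, and the concentrations are not too strongly correlated. The components may outnumber both the samples and the wavelengths, and may interfere to any degree.

The results have three limitations. First, the semidefinite programs are very large. They establish tractability and are not proposed as a replacement for partial least squares in routine work, and we report no simulations. Second, for unrestricted overlap we do not know whether the power $s^b$ is necessary for efficient algorithms, since exhaustive search needs only about $s\log p$ samples. Third, we have not shown that $N$ must be quadratic in $m$.

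With the sharp library, the hypothesis of Theorem 1 does not depend on the order of the variables. It therefore also applies to unordered data such as gene arrays, for which Reference [1] called for new methods, provided that each latent cause, apart from $k$ global ones, acts on at most $b$ variables.

## APPENDIX

Throughout, $\mathbf r^*$ is a fixed minimizer in (2), and

$$\mathbf c(\boldsymbol\theta)=\mathbf V^T(\boldsymbol\theta-\mathbf r^*)\in\mathbb R^M$$

For a feasible $Y$ we define

$$\boldsymbol\delta=\tilde E\{\boldsymbol\theta\}-\mathbf r^*,\qquad D^2=\tilde E\{\|\boldsymbol\theta-\mathbf r^*\|_{\boldsymbol\Sigma}^2\}$$

By (C1), each $\tilde E_{\mathcal I}$ is non-negative on non-negative quadratic polynomials, and so obeys the Cauchy–Schwarz inequality for affine functions. Together with (4) this gives

$$\|\boldsymbol\delta\|_{\boldsymbol\Sigma}\le D,\qquad \tilde E\{\|\mathbf c\|^2\}\le D^2 \tag{12}$$

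### A.1. Groupings of the components

Call a linear form *null for $\mathcal I$* if it is a linear combination of co-ordinates of the vectors $(\mathbf A_t-\mathbf A_{t'})^T\boldsymbol\theta$, where $t$ and $t'$ lie in a common interval of $\mathcal I$. By (C4), $\tilde E_{\mathcal I}$ vanishes on the product of a null form and any affine function. A form that is null for $\mathcal I$ is null for every larger set.

A *grouping of order $m$* is a finite, non-random family of terms $\tau$. Each term consists of a set $\mathcal I_\tau$ of at most $b$ intervals, a set $G_\tau\subset\{1,\dots,M\}$ of components, and a subspace $U_\tau\subset\mathbb R^M$ of vectors supported on $G_\tau$. We write $\boldsymbol\Pi_\tau$ for the co-ordinate projection onto $G_\tau$ and $\mathbf P_\tau$ for the orthogonal projection onto $U_\tau$. A term is *active* if $U_\tau\ne\{\mathbf 0\}$. We require the following for every feasible $Y$ and every $\mathcal I$ with $|\mathcal I|\le b$.

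- **(G1)** For each $j$, $\sum_{\tau:\,j\in G_\tau}\mathbf Y_{\mathcal I\cup\mathcal I_\tau}=\mathbf Y_{\mathcal I}$.
- **(G2)** For each $\tau$, the co-ordinates of $(\boldsymbol\Pi_\tau-\mathbf P_\tau)\mathbf c$ are null for $\mathcal I_\tau$.
- **(G3)** $\sum_{\tau\text{ active}}\mathbf Y_{\mathcal I\cup\mathcal I_\tau}\preceq m\,\mathbf Y_{\mathcal I}$.

A grouping may depend on $\mathbf V$ and $\mathbf r^*$, since it is used only in the analysis.

**Lemma 1**

Given a grouping of order $m$, for every feasible $Y$, vector $\mathbf g$ and symmetric matrix $\mathbf W$,

$$|\mathbf g\cdot\mathbf V^T\boldsymbol\delta|\le\sqrt m\,D\,\max_\tau\|\mathbf P_\tau\mathbf g\| \tag{13}$$

$$|\tilde E\{\mathbf c^T\mathbf W\mathbf c\}|\le m\,D^2\,\max_{\tau,\tau'}\|\mathbf P_\tau\mathbf W\mathbf P_{\tau'}\| \tag{14}$$

*Proof.* Write $\tilde E_\tau$ and $\tilde E_{\tau\tau'}$ for the functionals with index sets $\mathcal I_\tau$ and $\mathcal I_\tau\cup\mathcal I_{\tau'}$. By (G2), under these functionals $\boldsymbol\Pi_\tau\mathbf c$ may be replaced by $\mathbf P_\tau\mathbf c$. Inactive terms then drop out, so all sums below are over active terms. By (G1) and (12),

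$$\sum_\tau\tilde E_\tau\{\|\mathbf P_\tau\mathbf c\|^2\}=\tilde E\{\|\mathbf c\|^2\}\le D^2 \tag{15}$$

In the same way, $\mathbf g\cdot\mathbf V^T\boldsymbol\delta=\tilde E\{\mathbf g\cdot\mathbf c\}=\sum_\tau\tilde E_\tau\{\mathbf P_\tau\mathbf g\cdot\mathbf P_\tau\mathbf c\}$. Its absolute value is at most

$$\max_\tau\|\mathbf P_\tau\mathbf g\|\ \sum_\tau\big(\tilde E_\tau\{1\}\big)^{1/2}\big(\tilde E_\tau\{\|\mathbf P_\tau\mathbf c\|^2\}\big)^{1/2}$$

By (G3), $\sum_\tau\tilde E_\tau\{1\}\le m$. The Cauchy–Schwarz inequality and (15) now give (13).

For (14), apply (G1) twice to each product $c_jc_{j'}$, first with $\mathcal I=\emptyset$ and then with $\mathcal I=\mathcal I_\tau$. This gives

$$\tilde E\{\mathbf c^T\mathbf W\mathbf c\}=\sum_{\tau,\tau'}\tilde E_{\tau\tau'}\{(\mathbf P_\tau\mathbf c)^T\mathbf W(\mathbf P_{\tau'}\mathbf c)\}$$

Let $\eta$ be the maximum in (14). Each summand is at most $\frac\eta2\tilde E_{\tau\tau'}\{\|\mathbf P_\tau\mathbf c\|^2+\|\mathbf P_{\tau'}\mathbf c\|^2\}$ in absolute value. By symmetry, (G3) with $\mathcal I=\mathcal I_\tau$, and (15), the total is at most

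$$\eta\sum_\tau\sum_{\tau'}\tilde E_{\tau\tau'}\{\|\mathbf P_\tau\mathbf c\|^2\}\le\eta\,m\,D^2\qquad\square$$

### A.2. The sampling errors

Let $\mathbf S_n$ be the average of $\mathbf x\mathbf x^T$ over the reference samples, and let $\hat E$ denote an average over these samples. Put $\varepsilon=y-\mathbf r^*\cdot\mathbf x$, so that $E\{\varepsilon^2\}=R_s$.

**Lemma 2**

Suppose there is a grouping of order $m$ with at most $J$ distinct non-zero subspaces, each of dimension at most $d_0$, and that $d_0+\log(J/\alpha)$ is at most an absolute constant times $\ell$. Assume (3), (4) and (8). Then with probability at least $1-\alpha$ the following hold simultaneously for all feasible $Y$:

$$\big|\tilde E\{\|\boldsymbol\theta-\mathbf r^*\|_{\mathbf S}^2\}-D^2\big|\le D^2/2 \tag{16}$$

$$\big|(\hat E-E)\{\varepsilon\mathbf x\}\cdot\boldsymbol\delta\big|\le\nu D,\qquad \nu^2=CK^4\kappa\,m\,\ell\,R_s/n \tag{17}$$

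$$\big|\|\boldsymbol\delta\|_{\mathbf S}^2-\|\boldsymbol\delta\|_{\boldsymbol\Sigma}^2\big|\le D^2/36,\qquad \big|\|\boldsymbol\delta\|_{\mathbf S_n}^2-\|\boldsymbol\delta\|_{\boldsymbol\Sigma}^2\big|\le D^2/36 \tag{18}$$

*Proof.* By (4), $\boldsymbol\Sigma$ and $\mathbf V$ have the same range, which contains $\mathbf x$ almost surely. Let $\mathbf z=\mathbf V^+\mathbf x$, where $\mathbf V^+$ is the pseudo-inverse. Then $\mathbf x=\mathbf V\mathbf z$ and $E\{\mathbf z\mathbf z^T\}\preceq\kappa\mathbf I$. By (3), $\|\mathbf w\cdot\mathbf z\|_{\psi_2}\le K\sqrt\kappa$ for every unit vector $\mathbf w$, and $\|\varepsilon\|_{\psi_2}\le K\sqrt{R_s}$.

Let $\mathbf W$ be the average of $\mathbf z\mathbf z^T$ over the $N$ spectra minus its expectation, and let $\mathbf g=(\hat E-E)\{\varepsilon\mathbf z\}$. The unit sphere of each $U_\tau$ has a $1/4$-net with at most $9^{d_0}$ points. A product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality [20] and a union bound over net points and pairs of net points therefore give, with probability at least $1-\alpha/2$,

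$$\max_{\tau,\tau'}\|\mathbf P_\tau\mathbf W\mathbf P_{\tau'}\|\le CK^2\kappa\sqrt{\ell/N},\qquad \max_\tau\|\mathbf P_\tau\mathbf g\|\le CK^2\sqrt{\kappa R_s\ell/n}$$

Since $\mathbf S-\boldsymbol\Sigma=\mathbf V\mathbf W\mathbf V^T$, (16) follows from (14) and (8). Since $(\hat E-E)\{\varepsilon\mathbf x\}=\mathbf V\mathbf g$, (17) follows from (13).

For (18) we use the matrix deviation inequality [20,23]. Let $\mathbf a_1,\dots,\mathbf a_n$ be independent, with $E\{\mathbf a_i\mathbf a_i^T\}=\mathbf I$ and $\|\mathbf w\cdot\mathbf a_i\|_{\psi_2}\le K$ for unit $\mathbf w$. Let $\mathcal T$ be a subset of the unit ball and $\boldsymbol\xi$ a standard Gaussian vector. The inequality states that, with probability at least $1-2e^{-u^2}$,

$$\sup_{\mathbf w\in\mathcal T}\Big|\Big(\frac1n\sum_i(\mathbf a_i\cdot\mathbf w)^2\Big)^{1/2}-\|\mathbf w\|\Big|\le\frac{CK^2}{\sqrt n}\Big(E\sup_{\mathbf w\in\mathcal T}|\boldsymbol\xi\cdot\mathbf w|+u\Big)$$

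We apply it on the range of $\boldsymbol\Sigma$, with $\mathbf a_i=\boldsymbol\Sigma^{-1/2}\mathbf x_i$ and

$$\mathcal T=\{\boldsymbol\Sigma^{1/2}\boldsymbol\delta/D:\ Y\text{ feasible},\ D>0\}$$

This set is non-random, and lies in the unit ball by (12). The Gaussian vector $\mathbf g'=\mathbf V^+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$ has covariance at most $\kappa\mathbf I$, and $\boldsymbol\xi\cdot\boldsymbol\Sigma^{1/2}\boldsymbol\delta=\mathbf g'\cdot\mathbf V^T\boldsymbol\delta$. By (13) and the Gaussian maximal inequality over the same nets,

$$E\sup_{\mathbf w\in\mathcal T}|\boldsymbol\xi\cdot\mathbf w|\le\sqrt m\ E\max_\tau\|\mathbf P_\tau\mathbf g'\|\le C\sqrt{\kappa m\ell}$$

Take $u^2=\log(8/\alpha)$. By (8), with probability at least $1-\alpha/4$ we have $|\|\boldsymbol\delta\|_{\mathbf S_n}-\|\boldsymbol\delta\|_{\boldsymbol\Sigma}|\le D/100$ for all feasible $Y$ with $D>0$. When $D=0$ both norms vanish. The same argument applies to $\mathbf S$. Together with (12) this gives (18). $\square$

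### A.3. The iteration

**Lemma 3**

On the event of Lemma 2, inequality (9) holds.

*Proof.* Put $\boldsymbol\delta_h=\mathbf r_h-\mathbf r^*$ and $\rho_h=\|\boldsymbol\delta_h\|_{\mathbf S}$. Consider the minimizer $Y$ of (6) at step $h$, for which $\boldsymbol\delta=\boldsymbol\delta_{h+1}$. The derivative of the objective from $Y$ toward the feasible point $Y[\mathbf r^*]$ is non-negative. Hence, using (16) in the last step,

$$\begin{aligned}\nabla\hat R(\mathbf r_{h+1})\cdot\boldsymbol\delta&\le\tfrac13\big(\rho_h^2-\tilde E\{\|\boldsymbol\theta-\mathbf r_h\|_{\mathbf S}^2\}\big)\\&=\tfrac13\big(2\boldsymbol\delta^T\mathbf S\boldsymbol\delta_h-\tilde E\{\|\boldsymbol\theta-\mathbf r^*\|_{\mathbf S}^2\}\big)\le\tfrac23\rho_h\rho_{h+1}-\tfrac16D^2\end{aligned} \tag{19}$$

On the other hand, expanding the squares gives

$$\nabla\hat R(\mathbf r_{h+1})\cdot\boldsymbol\delta=R(\mathbf r_{h+1})-R_s+2\|\boldsymbol\delta\|_{\mathbf S_n}^2-\|\boldsymbol\delta\|_{\boldsymbol\Sigma}^2-2(\hat E-E)\{\varepsilon\mathbf x\}\cdot\boldsymbol\delta$$

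By (17) and (18), the right-hand side is at least

$$R(\mathbf r_{h+1})-R_s+\rho_{h+1}^2-\tfrac1{12}D^2-2\nu D$$

Combine this with (19), and use $2\rho_h\rho_{h+1}\le\rho_h^2+\rho_{h+1}^2$ and $2\nu D-D^2/12\le12\nu^2$. The result is

$$R(\mathbf r_{h+1})-R_s\le\tfrac13\big(\rho_h^2-2\rho_{h+1}^2\big)+12\nu^2 \tag{20}$$

Multiply (20) by $2^h$ and sum over $h$. The first term telescopes, so by the convexity of $R$,

$$R(\hat{\mathbf r})-R_s\le12\nu^2+\frac{\rho_0^2}{3(2^T-1)}$$

Finally, $R_s\le R(\mathbf 0)=E\{y^2\}$ implies $\|\mathbf r^*\|_{\boldsymbol\Sigma}^2\le4E\{y^2\}$. Applying (16) to $Y[\mathbf 0]$ gives $\rho_0^2\le6E\{y^2\}$, and (9) follows. $\square$

### A.4. Proofs of Theorems 1 and 2

By Lemmas 2 and 3 it remains to construct the groupings. We identify a tuple of intervals with the set of its entries. For $|\mathcal I|\le b$, $b'\le b$ and any positions $t_1,\dots,t_{b'}$, repeated use of (C2) and (C3) gives

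$$\sum_{I_1\ni t_1,\dots,I_{b'}\ni t_{b'}}\mathbf Y_{\mathcal I\cup\{I_1,\dots,I_{b'}\}}=\mathbf Y_{\mathcal I},\qquad \sum_{I_1,\dots,I_b}\mathbf Y_{\mathcal I\cup\{I_1,\dots,I_b\}}\preceq q^b\,\mathbf Y_{\mathcal I} \tag{21}$$

By the *trivial term* of a column $j$ we mean the term with $\mathcal I_\tau=\emptyset$, $G_\tau=\{j\}$ and $U_\tau$ the $j$th co-ordinate axis. It satisfies (G2), gives (G1) for that column, and contributes one to the order.

#### A.4.1. Proof of Theorem 1

Give each of the $k$ arbitrary columns its trivial term. Write every other column as $\mathbf v_j=\sum_{a=1}^b\mathbf A_{t_{ja}}\mathbf f_{ja}$. For each tuple $(I_1,\dots,I_b)$ of intervals, form a term with $\mathcal I_\tau=\{I_1,\dots,I_b\}$, and let $G_\tau$ consist of those of these columns for which $t_{ja}\in I_a$ for all $a$. Let $U_\tau$ be spanned by the vector $(\mathbf v_j\cdot\mathbf r^*)_{j\in G_\tau}$ and by all vectors

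$$\Big(\sum_{a=1}^b\mathbf f_{ja}\cdot\mathbf w_a\Big)_{j\in G_\tau},\qquad \mathbf w_1,\dots,\mathbf w_b\in\mathbb R^d$$

Its dimension is at most $bd+1$, whatever the size of $G_\tau$.

Properties (G1) and (G3), with $m=k+q^b$, follow from (21). To check (G2), fix a position $t_a$ in each $I_a$. For $j\in G_\tau$,

$$c_j=\Big[\sum_a\mathbf f_{ja}\cdot\mathbf A_{t_a}^T\boldsymbol\theta-\mathbf v_j\cdot\mathbf r^*\Big]+\sum_a\mathbf f_{ja}\cdot(\mathbf A_{t_{ja}}-\mathbf A_{t_a})^T\boldsymbol\theta$$

For every $\boldsymbol\theta$ the vector of bracketed terms lies in $U_\tau$, so it is annihilated by $\boldsymbol\Pi_\tau-\mathbf P_\tau$. The remaining sums are null for $\mathcal I_\tau$. This proves (G2).

There are at most $J=k+P^{2b}$ subspaces, so Lemma 2 applies with the stated $\ell$. $\square$

#### A.4.2. Proof of Theorem 2

Here $q=2s+1$. Discard zero columns, so that $M\le k+p\Delta$. Give trivial terms to the $k$ arbitrary columns and to the at most $s\Delta$ other columns with $\mathbf v_j\cdot\mathbf r^*\ne0$.

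Consider any remaining column $j$, with bands $[i_a,i_a']$ for $a=1,\dots,b'$, where $b'\le b$. For each tuple $(I_1,\dots,I_{b'})$ with $2i_a\in I_a$, form a term with these intervals and with $G_\tau=\{j\}$. Say that band $a$ is *cut* if the right endpoint of $I_a$ is at most $2i_a'$. Let $U_\tau$ be the $j$th axis if some band is cut, and $\{\mathbf 0\}$ otherwise.

Property (G1) follows from (21), and (G2) is immediate for the active terms. If no band is cut, then $I_a$ contains all positions from $2i_a$ to $2i_a'+1$. The library matrix at the last of these positions is zero. Hence $\theta_i$ is a null form for every wavelength $i$ in the bands, and so is $c_j=\mathbf v_j\cdot\boldsymbol\theta$. This proves (G2).

For (G3), bound the sum over the active terms of $j$ by the sum, over its bands, of the terms in which that band is cut. Summing out the other intervals by (21), a band $[i,i']$ contributes $\sum_I\mathbf Y_{\mathcal I\cup\{I\}}$, where $I$ contains $2i$ and ends in $[2i,2i']$. An interval ending at position $t$ can occur only for bands that contain the wavelength $\lfloor t/2\rfloor$, and there are at most $\Delta$ of these. By (C3) the total over all bands is at most $\Delta q\,\mathbf Y_{\mathcal I}$.

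The grouping thus has order $k+s\Delta+q\Delta$, with $d_0=1$ and $J\le k+p\Delta$. $\square$

### A.5. Proof of Theorem 3

We construct a library for the feature vectors and apply Theorem 1. The number of features is $F\le4\omega p$. Put

$$\zeta=\sqrt\gamma/B,\qquad d_1=\big\lceil1+\log_2(2+\sqrt{Fp}\,H/\zeta)\big\rceil$$

*Near and far blocks.* For $t\in\{1,\dots,p\}$, call $Q_{l,a}$ *near* $t$ if $|a-\lfloor t/2^l\rfloor|\le4$, and *far* otherwise. The parent of $Q_{l,a}$ is $Q_{l+1,\lfloor a/2\rfloor}$, which contains it. The following facts are immediate from the definitions.

- The top block is near every $t$, and the parent of a near block is near.
- A block that contains $t$ is near $t$.
- A block with a near parent satisfies $|a-\lfloor t/2^l\rfloor|\le9$. For given $t$ and $l$, such blocks are distinguished by $a\bmod19$.

*The library.* For each level and each residue modulo 19, reserve $\omega$ columns for individual features and $d_1$ columns for polynomial coefficients. Thus $P=p$ and $d=19(l_*+1)(\omega+d_1)$. The row of $\mathbf A_t$ belonging to a feature $\boldsymbol\phi$ is defined as follows, with all unspecified entries zero.

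- If the block of $\boldsymbol\phi$ is near $t$, put a one in the column reserved for $\boldsymbol\phi$ at the level and residue of that block.
- Otherwise, let $Q_{l,a}$ be the highest far block among that block and its ancestors, and let $z_0=(a+1)2^l$ be its midpoint. In the polynomial columns of its level and residue, put the moments $\sum_i\phi_i\,((i-z_0)/2^l)^\mu$ for $\mu=0,\dots,d_1-1$.

This row depends on $t$ only through which of at most $l_*+1$ blocks are near $t$. Each block is near for an interval of values of $t$. Hence $L\le2(l_*+1)$, and $sL+1\le3s\log_24p$.

*Approximation of a line.* Consider a line (10) and put $t=\lfloor c\rfloor$. If $Q_{l,a}$ is far from $t$, its midpoint satisfies $|z_0-c|\ge4\cdot2^l$. On the complex disc $|z-z_0|\le2\cdot2^l$ we then have $|\operatorname{Im}z|\le|\operatorname{Re}z-c|$, so $\operatorname{Re}\{(z-c)^2\}\ge0$. For either line shape and any width, $\psi((z-c)/w)$ is therefore analytic and bounded by one on this disc.

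By Cauchy's estimate, its $\mu$th Taylor coefficient in the variable $(z-z_0)/2^l$ is at most $2^{-\mu}$ in modulus. The first $d_1$ terms thus approximate the line on $Q_{l,a}$ to within $|\beta|2^{1-d_1}$.

Let $\mathbf f$ contain these Taylor coefficients, multiplied by $\beta$, for the far blocks with near parents. Let it contain the exact feature values for the near blocks. No column is assigned twice, by the third fact above. Every entry of $\mathbf A_t\mathbf f$ is then within $\sqrt p\,|\beta|2^{1-d_1}$ of the corresponding feature of the line.

Two further kinds of vector are exactly of the form $\mathbf A_t\mathbf f$. The first is $\boldsymbol\Phi\mathbf e_t$, which vanishes on features whose block is far from $t$. The second is any co-ordinate vector of $\mathbb R^F$, for $t$ chosen in the block of that feature.

*Reduction to Theorem 1.* Run the algorithm on $\mathbf x'=\boldsymbol\Phi\mathbf x+\zeta\boldsymbol\xi$, where $\boldsymbol\xi$ is artificial standard Gaussian noise, drawn independently for each spectrum. The pair $(\mathbf x',y)$ satisfies (3) with constant $CK$, and satisfies (4) with $\mathbf V'=(\boldsymbol\Phi\mathbf V,\ \zeta\mathbf I)$.

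Obtain $\mathbf V''$ from $\mathbf V'$ by replacing the features of every line by the approximation above. All but $k$ columns of $\mathbf V''$ are $b$-line spectra, and

$$\|\mathbf V''-\mathbf V'\|\le\sqrt{Fp}\,H\,2^{1-d_1}\le\zeta$$

Both matrices contain the block $\zeta\mathbf I$. Hence $\|\mathbf V'^T\boldsymbol\theta\|$ and $\|\mathbf V''^T\boldsymbol\theta\|$ are both at least $\zeta\|\boldsymbol\theta\|$, and so are within a factor two of each other. It follows that $\mathbf V''/2$ satisfies (4) with constant $16\kappa$, and Theorem 1 applies.

The prediction error of $\boldsymbol\theta$ on $\mathbf x'$ equals $R(\boldsymbol\Phi^T\boldsymbol\theta)+\zeta^2\|\boldsymbol\theta\|^2$. The benchmark for $\mathbf x'$ is therefore at most $R_{s,\boldsymbol\Phi}+\gamma$. If $\hat{\boldsymbol\theta}$ is the output of the algorithm, then $\hat{\mathbf r}=\boldsymbol\Phi^T\hat{\boldsymbol\theta}$ satisfies (11). $\square$

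### A.6. Numerical accuracy and running time

Program (6) need not be solved exactly. Keep its equality constraints, and weaken every inequality by $\chi$ times the identity, where $0<\chi<1$. Below, $\Lambda$ denotes a polynomial in the size of the program, $N$, $B$, $\operatorname{tr}\boldsymbol\Sigma$ and $E\{y^2\}$.

The weakened feasible set lies in a ball of radius $\Lambda$. Within the affine space of the equalities, it contains a ball of radius $\chi/\Lambda$ around $Y[\mathbf 0]$. The ellipsoid method [24] therefore finds a point of this set whose objective is within $\chi$ of the minimum. The number of operations is polynomial in the size of the program and the logarithms of $\Lambda$, $1/\chi$ and the largest data entry.

Given any point of the weakened set, add to each $\mathbf Y_{\mathcal I}$ the matrix $\chi$ times the projection onto the orthogonal complement of the vectors in (C4). The resulting matrices are positive semidefinite and satisfy (C4). They satisfy the other constraints, and (G1) and (G3), up to $\chi\Lambda$. Define $D$ from these matrices. The proofs of (12) and Lemma 1, and hence of Lemma 2, then hold with $D+\Lambda\sqrt\chi$ in place of $D$ on the right-hand sides.

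Since the objective is a convex quadratic, the optimality inequality in (19) holds up to $\sqrt\chi$ times a polynomial in $\Lambda$ and the largest data entry. Thus (20), and with it (9), acquires only an additive term of this size. Any prescribed tolerance is reached at a cost polynomial in the logarithm of its inverse.

## REFERENCES

1. Nadler B, Coifman RR. The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* 2005; **19**: 107–118.
2. Xu L, Schechter I. Wavelength selection for simultaneous spectroscopic analysis. Experimental and theoretical study. *Anal. Chem.* 1996; **68**: 2392–2400.
3. Spiegelman CH, McShane MJ, Goetz MJ, Motamedi M, Yue QL, Cote GL. Theoretical justification of wavelength selection in PLS calibration: development of a new algorithm. *Anal. Chem.* 1998; **70**: 35–44.
4. Natarajan BK. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 1995; **24**: 227–234.
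5. Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 2009; **37**: 1705–1732.
6. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. Conf. on Learning Theory* 2014.
7. Lin H, Mirrokni V, Woodruff DP. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
8. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.
9. Kelner J, Koehler F, Meka R, Rohatgi D. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
10. Kelner J, Koehler F, Meka R, Rohatgi D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
11. Boman EG, Chen D, Parekh O, Toledo S. On factor width and symmetric H-matrices. *Linear Algebra Appl.* 2005; **405**: 239–248.
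12. Sherali HD, Adams WP. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 1990; **3**: 411–430.
13. Barak B, Steurer D. Sum-of-squares proofs and the quest toward optimal algorithms. *Proc. Int. Congress of Mathematicians* 2014.
14. Pilanci M, Wainwright MJ, El Ghaoui L. Sparse learning via Boolean relaxations. *Math. Program.* 2015; **151**: 63–87.
15. Atamtürk A, Gómez A. Rank-one convexification for sparse regression. arXiv:1901.10334, 2019.
16. Jacob L, Obozinski G, Vert JP. Group lasso with overlap and graph lasso. *Proc. Int. Conf. on Machine Learning* 2009.
17. Bellec PC, Dalalyan AS, Grappin E, Paris Q. On the prediction loss of the lasso in the partially labeled setting. arXiv:1606.06179, 2016.
18. Greengard L, Rokhlin V. A fast algorithm for particle simulations. *J. Comput. Phys.* 1987; **73**: 325–348.
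19. Beylkin G, Coifman R, Rokhlin V. Fast wavelet transforms and numerical algorithms I. *Commun. Pure Appl. Math.* 1991; **44**: 141–183.
20. Vershynin R. *High-Dimensional Probability*. Cambridge University Press: Cambridge, 2018.
21. Verzelen N. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* 2012; **6**: 38–90.
22. Garey MR, Johnson DS. *Computers and Intractability*. Freeman: San Francisco, CA, 1979.
23. Liaw C, Mehrabian A, Plan Y, Vershynin R. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer: Cham, 2017; 277–299.
24. Grötschel M, Lovász L, Schrijver A. *Geometric Algorithms and Combinatorial Optimization*. Springer: Berlin, 1988.
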